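# Multi-step methods with two Jacobians and one factorization at singular zeros of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton–Jarratt-like scheme of Sharma and Kumar uses $q$ function values, two Jacobians and one matrix factorization per iteration. It has order $2q+1$ if the Jacobian at the zero is nonsingular. We show that the same resources give an order growing like $q^2$, even at singular zeros. Suppose that the Jacobian of a smooth system has corank $k$, and that the reduced system begins with a homogeneous term of degree $\mu\ge2$ whose Jacobian determinant is not identically zero. For given $k$ and $\mu$ we construct a method of order $q^2/(8\mu-4)+O(q)$. The leading constant is optimal in large dimension: with at least $2q+k+4$ unknowns, no deterministic method without memory using these evaluations has order above $(q+3\mu+6)^2/(8\mu-4)$ at all such zeros. A second method gives quadratic growth at every isolated zero of a real analytic system, given upper bounds for the corank and the Łojasiewicz exponent. All results are local and assume exact arithmetic.

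**Keywords** Systems of nonlinear equations · Multi-step methods · Singular zeros · Optimal order

**Mathematics Subject Classification** 65H10 · 41A25 · 65Y20

## 1 Introduction

We consider the approximation of a zero $t^*$ of a smooth map $F:\Omega\subset\mathbb R^m\to\mathbb R^m$. For large dense systems the dominant arithmetic in Newton's method is the factorization of the Jacobian, so it pays to reuse one factorization in many steps. With one Jacobian and $q$ values of $F$ this gives order $q+1$ (Traub 1964; Shamanskii 1967). Sharma and Kumar (2022, Theorem 3) obtain order $2q+1$ by adding a second Jacobian, which is never factorized. A gain of three per step has been reported by Ahmad et al. (2015). In the opposite direction, the proof of the Kung–Traub conjecture (Colbrook 2026) and its counterpart for systems (Castro Marín 2026) bound the order for these evaluations by $2^{q+1}$.

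All these results assume that $F'(t^*)$ is nonsingular. Without this assumption the Sharma–Kumar scheme can be merely linear (Sect. 6). For singular zeros, deflation restores quadratic convergence by using higher derivatives (Leykin et al. 2006; Li and Zhi 2012). Superlinear methods using only $F$ and $F'$ are known under nondegeneracy conditions (Decker and Kelley 1982; Griewank 1985). Closest to our setting are the Shamanskii-like scheme of Kelley (1986) and the endgame of Karapetyants et al. (2026) for polynomial systems of corank one.

Here we keep the $q$ values, two Jacobians and single factorization, and drop nonsingularity. We prove three results.

1. At a zero of known type $(k,\mu)$, defined in Sect. 2.3, order $q^2/(8\mu-4)+O(q)$ is attainable as $q\to\infty$ (Theorem 1). This covers every singular zero of corank one and finite multiplicity. The leading constant is the same for all coranks.
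2. For $m\ge2q+k+4$, no deterministic method without memory improves this constant, however many factorizations it uses (Theorem 3).
3. Quadratic growth, with a smaller constant, is attainable at every isolated zero of a real analytic map, given bounds for its corank and Łojasiewicz exponent (Theorem 2).

Several ingredients are classical. Bordered systems follow Griewank and Reddien (1984), and locating a multiple zero through a derivative is the principle of deflation. Our second stage is a vector form of the inverse series for multiple roots (Traub 1964). It is related to the power series endgame (Morgan et al. 1992) and to series continuation with one matrix (Cochelin 1994). The upper bound uses the orthogonal resisting oracle of Nemirovsky and Yudin (1983), and passes to a single counterexample as in Brent et al. (1973) and Colbrook (2026).

Section 2 contains the definitions. The main method is developed in Sect. 3 and the method for general isolated zeros in Sect. 4. Cost and optimality are treated in Sect. 5. Section 6 gives examples and Sect. 7 concludes.

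## 2 Basic definitions

Throughout, $F$ is $C^\infty$ and norms are Euclidean. In Sects. 2–4, implied constants may depend on $F$ and on the integer parameters, but not on the current point $t$, which is close to $t^*$.

### 2.1 Order of convergence

A *$(q,2)$-method* is a deterministic rule $\Phi$ which, given $t$, evaluates $F$ at most $q$ times and $F'$ at most twice, at adaptively chosen points, and returns $t^+=\Phi(F,t)$. It has no other access to $F$. It has *order at least $p$* at $t^*$ if
$$\|t^+-t^*\|\le C\|t-t^*\|^p$$
for all $t$ near $t^*$ with $F(t)\ne0$. If $p>1$, the iterates from any sufficiently close point either stop at an exact zero or converge to $t^*$ with order at least $p$.

### 2.2 Reduced map

For $m\times k$ matrices $T,V$ put
$$\mathcal B(A)=\begin{pmatrix}A&-V\\T^{\mathsf T}&0\end{pmatrix},\qquad s^*=T^{\mathsf T}t^*.$$
Call $(T,V)$ *admissible* if $\mathcal B(F'(t^*))$ is invertible. In that case the equations
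$$F(x)-Vg=r,\qquad T^{\mathsf T}x=s\tag{1}$$
have a locally unique smooth solution $x(s,r),g(s,r)$ for $(s,r)$ near $(s^*,0)$. We omit $r$ when it is zero, and call $g(s)$ the *reduced map*.

### 2.3 Type of a singular zero

Let $k\ge1$ and $\mu\ge2$. The zero $t^*$ has *type $(k,\mu)$* if $F'(t^*)$ has rank $m-k$ and
$$g(s)=P(s-s^*)+O(\|s-s^*\|^{\mu+1}),\qquad \det P'\not\equiv0,\tag{2}$$
where $P:\mathbb R^k\to\mathbb R^k$ is a homogeneous polynomial map of degree $\mu$.

This does not depend on the admissible pair. To see this, let $(T_1,V_1)$ be another pair, with solution $x_1,g_1$. Let the rows of $\Psi$ be a basis of the left null space of $F'(t^*)$, so that $\Psi V$ and $\Psi V_1$ are invertible. The columns of $x'(s^*)$ span the null space, so $s_1=T_1^{\mathsf T}x(s)$ is a local change of variables. Since $x(s)=x_1(s_1,Vg(s))$, we have $x_1(s_1)-x(s)=O(\|s-s^*\|^\mu)$. As $\Psi F'(t^*)=0$, it follows that
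$$\Psi V_1g_1(s_1)=\Psi Vg(s)+O(\|s-s^*\|^{\mu+1}),$$
which gives (2) for $g_1$.

For $k=1$, the number $\mu$ is the multiplicity, that is, the dimension of the algebra of germs modulo the components of $F$. It is therefore unchanged by smooth changes of variables and by multiplication of $F$ by an invertible matrix function.

### 2.4 Frozen operator

Suppose that $F'(t^*)$ has rank at least $m-k$. Apply $m-k$ steps of LU factorization with complete pivoting to $A=F'(t)$. Let $V$ and $T$ consist of the coordinate vectors of the unused rows and columns, respectively, and put $\mathcal A=\mathcal B(A)$.

Each pivot is the largest entry of a matrix that differs from $A$ by a matrix of rank less than $m-k$. Its modulus is thus at least $\sigma_{m-k}(A)/m$, where $\sigma_j$ is the $j$th largest singular value. Up to sign, $\det\mathcal A$ is the product of the pivots. Hence $\mathcal A^{-1}$ is bounded, and $(T,V)$ is one of finitely many admissible pairs.

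The factors apply $\mathcal A^{-1}$ to a vector in $O(m^2)$ operations. No other matrix whose size depends on $m$ will be factorized.

## 3 Formulation of basic methods

### 3.1 Interpolation sweeps

In this subsection $e>0$ is small, $t-t^*=O(e)$, and $S$ is a matrix with $S\mathcal B(F'(t^*))=I+O(e)$. We approximate $z^*(s)=(x(s),g(s))$ by a polynomial $z(s)=(\tilde x(s),\tilde g(s))$. Put
$$R(z,s)=(F(\tilde x)-V\tilde g,\;T^{\mathsf T}\tilde x-s),\qquad E=z-z^*,$$
and let $|E|_j$ be the norm of the $j$th derivative of $E$ at $s^*$. For an interpolation operator $\Pi$, a *sweep* is the update
$$z^+=z-\Pi\big[SR(z(\cdot),\cdot)\big].\tag{3}$$
It costs one value of $F$ per node.

Suppose that $z$ has bounded coefficients and $|E|_0=O(e)$. The integral mean value formula gives $SR(z(s),s)=(I+D(s))E(s)$, where $D$ has bounded derivatives near $s^*$ and $D(s^*)=O(e)$. Therefore
$$E^+=E-\Pi H=-DE+(H-\Pi H),\qquad H=(I+D)E.\tag{4}$$

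A *full sweep* of degree $\ell$, with centre $\hat s$ and step $\varepsilon>0$, uses interpolation of total degree at most $\ell$ at the nodes $\hat s+\varepsilon\iota$, where $\iota\in\mathbb N_0^k$ and $\iota_1+\dots+\iota_k\le\ell$. There are $K_\ell=\binom{k+\ell}{k}$ nodes.

The *initialization* of degree $\ell$ starts from the affine polynomial $z(s)=(t,0)-SR((t,0),s)$ and performs $\ell-1$ full sweeps centred at $T^{\mathsf T}t$.

**Lemma 1** *If $\|\hat s-s^*\|+\varepsilon=O(\delta)$ with $\delta\le e$, a full sweep gives*
$$|E^+|_j=O\Big(e|E|_j+\sum_{i<j}|E|_i+\delta^{\ell+1-j}\Big),\qquad0\le j\le\ell.\tag{5}$$
*For $\varepsilon=O(e)$, the initialization uses at most $1+(\ell-1)K_\ell$ values and gives*
$$|E|_j=O(e^{\ell+1-j}),\qquad0\le j\le\ell.\tag{6}$$

*Proof* Leibniz's rule applied to $DE$ gives the first two terms of (5). For the last term, subtract from $H$ its Taylor polynomial of degree $\ell$ at $\hat s$, which $\Pi$ reproduces. The remainder is $O(\varepsilon^{\ell+1})$ at the nodes. By scaling, its interpolant has coefficients $O(\varepsilon^{\ell+1-i})$ in degree $i$, in powers of $s-\hat s$. The remainder and its interpolant thus both have $j$th derivatives $O(\delta^{\ell+1-j})$ at $s^*$.

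The affine polynomial has $|E|_0=O(e^2)$ and $|E|_1=O(e)$. By (5) and induction, $|E|_j=O(e^{\max(i+2-j,0)})$ after $i\le\ell-1$ sweeps. In particular the coefficients stay bounded, and (6) follows. ∎

### 3.2 First stage

Now let $t^*$ have type $(k,\mu)$, and take $e=\|t-t^*\|$ and $S=\mathcal A^{-1}$. Fix integers $N,n\ge1$ and put
$$L=(\mu+1)N(n+1),\qquad\varepsilon=\|F(t)\|^L=O(e^L).$$
The first stage finds a point whose distance from $t^*$ is of order $e^N$ and whose residual is much smaller, namely $O(e^{\mu N})$.

1. Initialize with degree $\mu$, and let $\tilde P$ be the homogeneous part of $\tilde g$ of degree $\mu$. Among the normalized nonzero points of $\{0,\dots,k(\mu-1)\}^k$, choose $v$ maximizing $|\det\tilde P'(v)|$.
2. Repeat $N-1$ times: solve the affine $k\times k$ system $\partial_v^{\mu-1}\tilde g(\hat s)=0$, and perform (3) with the nodes $\hat s+i\varepsilon v$, $0\le i<\mu$. Here $\Pi$ interpolates by polynomials of degree less than $\mu$ in the scalar $v^{\mathsf T}s$.
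3. Solve for $\hat s$ once more. Put $d=\|\tilde x(\hat s)-t\|^N$ and $\bar s=\hat s+dv$.
4. Starting from $\bar z=z(\bar s)$, perform $(\mu-1)(N-1)$ steps $\bar z\leftarrow\bar z-\mathcal A^{-1}R(\bar z,\bar s)$. Let $y$ be the first component of the result.

**Lemma 2** *The first stage is well defined and uses at most $1+(\mu-1)K_\mu+(2\mu-1)(N-1)$ values of $F$. Moreover, $P'(v)^{-1}$ is bounded, $d\asymp e^N$, and*
$$y-t^*=O(d),\qquad T^{\mathsf T}y-s^*=d\,(v+O(e)),\qquad F(y)=O(d^\mu).\tag{7}$$

*Proof* The count follows from Lemma 1. The nonzero polynomial $\det P'$ is homogeneous of degree $k(\mu-1)$, so it does not vanish on the whole grid. Since $\tilde P=P+O(e)$, both $\tilde P'(v)$ and $P'(v)$ have bounded inverses. Step 2 does not change $\tilde P$, and its affine system has the matrix $(\mu-1)!\,\tilde P'(v)$.

We claim that after $i$ sweeps of step 2, estimate (6) still holds with $\ell=\mu$, and
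$$\partial_v^jE(s^*)=O(e^{i+\mu+1-j}),\qquad0\le j<\mu.\tag{8}$$
For $i=0$ this is Lemma 1. Assume it for $i$. Since $\partial_v^{\mu-1}g(s^*)=0$, the next centre satisfies $\hat s-s^*=O(\delta)$ with $\delta=e^{i+2}$. By (6), the derivatives of $H$ of order $j\le\mu$ are $O(e^{\mu+1-j})$ within distance $O(e)$ of $s^*$.

Let $s'$ be the orthogonal projection of $s^*$ onto the line of nodes, and let $j<\mu$. Replacing $s^*$ by $s'$ leaves $\partial_v^j\Pi H$ unchanged and changes $\partial_v^jH$ by $O(\delta e^{\mu-j})$. Rolle's theorem on the line, applied componentwise, gives $\partial_v^j(H-\Pi H)(s')=O(e\delta^{\mu-j})$. Hence
$$\partial_v^j(H-\Pi H)(s^*)=O(e^{i+\mu+2-j}).$$
The same bound holds for $DE$ by Leibniz's rule, so (4) gives (8) for $i+1$. The correction $\Pi H=E-E^+$ depends only on $v^{\mathsf T}s$, has degree less than $\mu$, and satisfies the bounds (8). Thus (6) persists, and the claim is proved.

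In step 3 we therefore have $\hat s-s^*=O(e^{N+1})$ and $\tilde x(\hat s)-t^*=O(e^2)$. It follows that $d\asymp e^N$ and $\bar s-s^*=d(v+O(e))$. Expanding $E$ from $s^*$ to $s^*+dv$, and then moving to $\bar s$, we get
$$E(\bar s)=O\Big(\sum_{j<\mu}e^{N+\mu-j}d^j+ed^\mu+e^{N+1}e^\mu\Big)=O(e^{N+\mu}).$$
Each update in step 4 multiplies the error by $O(e)$. The final error is $\bar z-z^*(\bar s)=O(e^{\mu N+1})$. Together with (2), this gives (7). ∎

### 3.3 Second stage

Evaluate $F(y)$ and the second Jacobian $B=F'(y)$. To avoid factorizing $B$, define
$$\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix}=\sum_{i=0}^{L-1}\big(I-\mathcal A^{-1}\mathcal B(B)\big)^i\mathcal A^{-1},\qquad J=S_{11}-S_{12}S_{22}^{-1}S_{21}.\tag{9}$$
The block $S_{22}$ is $k\times k$, and the large operators are only applied to vectors.

We approximate the Taylor coefficients of the path defined by $F(Y(\lambda))=(1-\lambda)^\mu F(y)$ and $Y(0)=y$. With $\varepsilon_j=\varepsilon^{2^{n-j}}$ and $b_1=0$, compute successively
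$$\begin{aligned}
b_j&=\varepsilon_j^{-j}\Big[F\Big(y+\sum_{i=1}^{j-1}c_i\varepsilon_j^i\Big)-F(y)-\sum_{i=1}^{j-1}(Bc_i+b_i)\varepsilon_j^i\Big],&&2\le j\le n,\\
c_j&=J\Big[(-1)^j\tbinom\mu jF(y)-b_j\Big],&&1\le j\le n,\\
t^+&=y+c_1+\dots+c_n.
\end{aligned}\tag{10}$$
Including $F(y)$, this stage uses $n$ values.

**Lemma 3** *The second stage is well defined and $t^+-t^*=O(d^{n+1})$.*

*Proof* We first show that the path reaches $t^*$ smoothly. By (2), the function
$$\Gamma(\tau,\xi,\nu)=\tau^{-\mu}g(s^*+\tau\xi,\tau^\mu\nu)$$
extends smoothly to $\tau=0$, and $\partial_\xi\Gamma(0,\xi,\nu)=P'(\xi)$. Take $\nu=F(y)/d^\mu$ and $\xi_0=(T^{\mathsf T}y-s^*)/d$. By (7), $\nu$ is bounded and $\xi_0=v+O(e)$. Uniqueness in (1) gives $\Gamma(d,\xi_0,\nu)=0$.

Since $\partial_\xi\Gamma$ has a bounded inverse there, the implicit function theorem gives a solution $\xi(\tau)$ of $\Gamma=0$ with $\xi(d)=\xi_0$. It exists, with bounded derivatives, on an interval of fixed radius about $d$. For small $e$ this interval contains $0$. Put
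$$Y(\lambda)=x\big(s^*+\tau\xi(\tau),\tau^\mu\nu\big),\qquad\tau=d(1-\lambda).$$
Then $Y(0)=y$, $Y(1)=t^*$ and $F(Y(\lambda))=(1-\lambda)^\mu F(y)$. Also $Y^{(j)}=O(d^j)$ on $[0,1]$ for $j\ge1$. The Taylor coefficients $c_j^*$ of $Y$ at $0$ therefore satisfy
$$t^*=y+c_1^*+\dots+c_n^*+O(d^{n+1}).\tag{11}$$

Next we estimate $J$. Since $B-A=O(e)$, the sum in (9) is $\mathcal B(B)^{-1}+O(e^L)$. Differentiating (1) shows that the lower right block of $\mathcal B(B)^{-1}$ is
$$\partial_sg(T^{\mathsf T}y,F(y))=d^{\mu-1}\partial_\xi\Gamma(d,\xi_0,\nu)=d^{\mu-1}(P'(v)+O(e)).$$
With the exact blocks, the formula for $J$ gives $B^{-1}$. Hence $B^{-1}=O(d^{1-\mu})$ and $J-B^{-1}=O(e^Ld^{2-2\mu})$.

Finally, let $\beta_j(c_1,\dots,c_{j-1})$ be the coefficient of $\lambda^j$ in $F(y+\sum_{i<j}c_i\lambda^i)$. It is a polynomial in its arguments with bounded coefficients, and $\beta_1=0$. For $1\le i<j$, the coefficient of $\lambda^i$ in the same function is $Bc_i+\beta_i$. As long as the $c_i$ are bounded, we obtain
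$$b_j-\beta_j=O(\varepsilon_j)+\sum_{2\le i<j}(\beta_i-b_i)\varepsilon_j^{i-j}.$$
Since $\varepsilon_i\le\varepsilon_j^{j-i+1}$ for $i<j$, induction gives $b_j-\beta_j=O(\varepsilon_j)=O(e^L)$.

The $c_j^*$ obey the second line of (10) with $B^{-1}$ in place of $J$ and $\beta_j(c_1^*,\dots,c_{j-1}^*)$ in place of $b_j$. Thus
$$\|c_j-c_j^*\|=O\Big(e^Ld^{-2\mu}+d^{-\mu}\sum_{i<j}\|c_i-c_i^*\|\Big).$$
By induction, $c_j-c_j^*=O(e^Ld^{-\mu(j+1)})$, which is $O(d^{n+1})$ by the choice of $L$. This also keeps each $c_j$ bounded, as required above. The lemma follows from (11). ∎

Combining the two stages gives the main theorem.

**Theorem 1** *Let $k\ge1$, $\mu\ge2$ and $q\ge2+(\mu-1)\binom{k+\mu}{k}$. Put $Q=q+2\mu-1-(\mu-1)\binom{k+\mu}{k}$. With suitable $N$ and $n$, the scheme above is a $(q,2)$-method with one LU factorization whose order at every zero of type $(k,\mu)$ is at least*
$$p=\max\big\{N\big(Q-(2\mu-1)N\big):\ N\in\mathbb N,\ Q-(2\mu-1)N\ge2\big\}.\tag{12}$$
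*If $Q\ge4\mu-2$, then*
$$p\ge\frac{Q^2}{8\mu-4}-\frac{2\mu-1}{4}.$$

*Proof* Take $n=Q-(2\mu-1)N-1$. By Lemmas 2 and 3, at most $q$ values are used and $t^+-t^*=O(e^{N(n+1)})$. For the last assertion, let $N$ be an integer nearest to $Q/(4\mu-2)$. Then $N\ge1$, and the integer $Q-(2\mu-1)N$ is at least $(2\mu-1)/2>1$. Completing the square gives the bound. ∎

**Remark** At a simple zero the value $\mu=1$ of the leading term is attained by composing two Shamanskii iterations. Take $a=\lfloor q/2\rfloor$ chord steps with $A^{-1}$ to reach $y=t^*+O(e^{a+1})$. Then take $q-a$ chord steps with $\sum_{i=0}^a(I-A^{-1}F'(y))^iA^{-1}$. This operator is $F'(t^*)^{-1}+O(e^{a+1})$, so the order is at least $(a+1)(q-a+1)=\lfloor(q+2)^2/4\rfloor$. This exceeds $2q+1$ for $q\ge5$. We include this case only for comparison.

## 4 Generalized method

We now replace (2) by the assumptions
$$\operatorname{rank}F'(t^*)\ge m-k,\qquad\|F(t)\|\ge c\|t-t^*\|^\alpha\quad\text{near }t^*,\tag{13}$$
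with integers $1\le k\le m$ and $\alpha\ge1$ and a constant $c>0$. Every isolated zero of a real analytic map satisfies the second condition for some $c$ and $\alpha$ (Łojasiewicz 1959).

Put $\ell=\alpha+1$ and $\varepsilon=\|F(t)\|^{N^2}$. A *round* starts with the initialization of degree $\ell$. It then repeats the following step $(\ell+1)(N-1)$ times: move the centre $\hat s$ to a global minimizer of the coercive polynomial
$$s\mapsto\|\tilde g(s)\|^2+\|s-\hat s\|^{2\ell},\qquad s\in\mathbb R^k,\tag{14}$$
and perform a full sweep there. The round returns $\tilde x(\hat s)$.

The method performs one round from $t$ with $S=\mathcal A^{-1}$, obtaining $y$. It performs a second round from $y$, with $S$ equal to the first $N$ terms of the sum in (9) for $B=F'(y)$.

**Theorem 2** *Suppose that (13) holds and that*
$$N=\left\lfloor\frac{q}{2(\alpha+2)\binom{k+\alpha+1}{k}}\right\rfloor\ge2.$$
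*Then this is a $(q,2)$-method with one LU factorization and order at least $N^2$.*

*Proof* A round uses at most $(\ell+1)NK_\ell$ values, so the budget is respected. Let $e=\|t-t^*\|$. Suppose that, for some $\delta\le e$,
$$\hat s-s^*=O(\delta),\qquad|E|_j=O(\delta^{\ell+1-j})\quad(0\le j\le\ell).\tag{15}$$
After the initialization this holds with $\delta=e$.

The value of (14) at $s^*$ is $O(\delta^{2\ell})$. A minimizer $s'$ therefore satisfies $s'-s^*=O(\delta)$ and $\tilde g(s')=O(\delta^\ell)$. Since $E(s')=O(\delta^{\ell+1})$, we get
$$c\|s'-s^*\|^\alpha\le\|F(x(s'))\|=\|g(s')\|=O(\delta^{\alpha+1}).$$
Hence $s'-s^*=O(\delta')$, where $\delta'=\delta e^{1/(\ell+1)}$. As $e\delta^{\ell+1-j}\le(\delta')^{\ell+1-j}$, estimate (5) shows that (15) holds with $\delta'$ after the sweep.

The first round thus ends with $\delta=e^N$, and $y-t^*=O(e^N)$. In the second round $S\mathcal B(F'(t^*))=I+O(e^N)$. The same argument, with $e^N$ in place of $e$, gives $t^+-t^*=O(e^{N^2})$. ∎

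## 5 Computational efficiency

### 5.1 Cost

For fixed $q,k,\mu$, the method of Theorem 1 needs $m^3/3+O(m^2)$ products in addition to its evaluations, as does the Sharma–Kumar scheme. The $O(m^2)$ term is larger here, because (9) leads to $O(q^3)$ triangular solves rather than $O(q)$.

### 5.2 Comparison with all $(q,2)$-methods

Put
$$\bar p=\frac{(q+3\mu+6)^2}{8\mu-4}.$$

**Theorem 3** *Let $k\ge1$, $\mu\ge2$ and $m\ge2q+k+4$. For every $(q,2)$-method $\Phi$ there are $F\in C^\infty(\mathbb R^m,\mathbb R^m)$, an isolated zero $t^*$ of type $(k,\mu)$, and points $t_i\to t^*$, $t_i\ne t^*$, such that*
$$\frac{\|\Phi(F,t_i)-t^*\|}{\|t_i-t^*\|^p}\to\infty\qquad\text{for every }p>\bar p.$$

The proof moves the zero without changing its multiplicity or any answer already given to the method. The first lemma determines how far it can be moved.

**Lemma 4** *Let $w$ be a vector of $\mu$ real polynomials of degree less than $\mu$ with bounded coefficients. Let $\Delta>0$ be the absolute determinant of their coefficient matrix. Let $0<\sigma\le1$ and $M=\max_{|s|\le\sigma}\|w(s)\|$, and assume that*
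$$\Delta\ge\sigma^{\mu-1}\min(\sigma,M).\tag{16}$$
*If $|\delta|\le\kappa\sigma$ with $\kappa\le1$, there is a vector $\phi$ of polynomials of degree less than $\mu$, with coefficients $O(\kappa)$, such that*
$$\phi^{\mathsf T}w\equiv(s-\delta)^\mu\pmod{s^\mu}.$$
*The implied constant depends only on $\mu$ and the coefficient bound.*

*Proof* It suffices to represent each $\sigma^{\mu-j}s^j$, $0\le j<\mu$, with a bounded $\phi$.

For $j=0$, express $1$ as a constant combination of the components of $w$ by Cramer's rule. Each cofactor contains a column of coefficients of $s^1$, and these are $O(\min(1,M/\sigma))$. By (16), the combination representing $\sigma^\mu$ is bounded.

For $j\ge1$, transform $w$ orthogonally so that its components are $\rho_is^i+(\text{higher terms})$, $0\le i<\mu$, with $\rho_i>0$. Then $\prod_i\rho_i=\Delta$ and $\rho_0\le M$. Put $r_i=\max_{l\le i}\rho_l$. Multiplying a suitable component by a power of $s$ gives, modulo $s^\mu$, a polynomial $\pi_i=r_is^i+(\text{higher terms})$. The $r_i$ are nondecreasing, so
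$$r_1\cdots r_{\mu-1}\ge\max\big(\Delta/M,\ \Delta^{(\mu-1)/\mu}\big)\ge\sigma^{\mu-1}.$$
By monotonicity again, $r_j\cdots r_{\mu-1}\ge\sigma^{\mu-j}$. Cramer's rule for the triangular family $\pi_j,\dots,\pi_{\mu-1}$ now gives a bounded representation of $\sigma^{\mu-j}s^j$. ∎

Translation of $s$ does not change $\Delta$, so the lemma can be centred at any point of $[-1,1]$.

Let $F_0(u,s)=(u,s^\mu)$, where $s$ is a scalar and $u$ has at least $2q+4$ components. Let $Z=\{\|u\|\le1,\ |s|\le1\}$. In the next lemma, constants in $O(\cdot)$ depend on neither $\kappa$ nor $e$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\kappa$ but not on $e$.

**Lemma 5** *Consider a deterministic procedure that queries a map on $Z$ for at most $q$ values and at most two pairs (value, Jacobian), and then returns a point. For every small $\kappa>0$, and then for all sufficiently small $e>0$, there is a smooth map $H$ on $Z$ with a zero $x^*$ of type $(1,\mu)$ such that:*

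- *$H-F_0=O(\kappa)$ in each $C^j$ norm, and $0<\|x^*\|\lesssim e$;*
- *the procedure, run on $H$, never queries $x^*$ and returns a point at distance $\gtrsim e^{\bar p}$ from it.*

*Proof* By adding queries, we may assume that exactly two Jacobians are requested, at $y_1$ and then at $y_2$. Start from $H=(G,f)=F_0$. We modify $H$ after each query is announced and before it is answered. Call a function *invisible* if it vanishes at all points already answered, and its gradient vanishes at the Jacobian points among them.

We maintain a subspace $\mathcal Y$, initially zero, that contains the $u$-parts of the queried points. The following properties are preserved.

- $G-u$ takes values in $\mathcal Y$.
- $G-u$, $f$ and all auxiliary functions depend only on $s$ and the projection of $u$ onto $\mathcal Y$.
- The set $G=0$ is a curve $u=h(s)\in\mathcal Y$. Writing $\bar\theta(s)=\theta(h(s),s)$ for restrictions to it, we have $\bar f=U(s)(s-s^*)^\mu$ with $U=1+O(\kappa)$.

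Two operations are used.

*Hiding an invisible function $\theta$.* Add the $u$-part of the new query point to $\mathcal Y$. Choose a unit vector $v\perp\mathcal Y$, add it to $\mathcal Y$, and replace $G$ by $G-\kappa\theta v$. The curve becomes $h+\kappa\bar\theta v$, and the restrictions of all earlier functions are unchanged. The new function $v^{\mathsf T}u$ vanishes at every query point so far, including the new one, and restricts to $\kappa\bar\theta$. We hide once per query, so the dimension suffices.

*Shifting the zero.* Let $\theta$ be a vector of $\mu$ invisible functions with $\bar\theta\equiv w$ modulo $(s-s^*)^\mu$. Suppose that $w$ and $\sigma$ satisfy (16) about $s^*$. For $|\delta|\le\kappa\sigma$, Lemma 4 gives
$$\phi^{\mathsf T}\bar\theta=(s-s^*-\delta)^\mu-(1+W(s))(s-s^*)^\mu,$$
with $\phi$ and $W$ of size $O(\kappa)$ in each $C^j$ norm. Adding $U(1+W)^{-1}\phi^{\mathsf T}\theta$ to $f$ changes $\bar f$ to $U(1+W)^{-1}(s-s^*-\delta)^\mu$.

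Neither operation changes an earlier answer. We use a bounded number of operations, with functions $\theta$ whose derivatives are bounded independently of $\kappa$ and $e$. Hence $H-F_0=O(\kappa)$ throughout.

*Phase 0: the queries up to and including $y_1$.* Start with the constant function $\chi=e$. At each query, hide $\chi$ and replace it by the new function $v^{\mathsf T}u$. At the end, $\chi$ vanishes at all these points, and $\bar\chi$ is a constant $\eta\asymp e$.

*Phase 1: the next $a+1$ queries, ending with $y_2$.* Put $\zeta=\chi\cdot(1,s,\dots,s^{\mu-1})^{\mathsf T}$, and always let $\theta=\chi\zeta$. Both factors vanish at $y_1$, so $\theta$ is invisible. Let $w=\bar\theta$, with determinant $\Delta$, initially $\eta^{2\mu}$.

At each query perform a *renewal*. Transform $\zeta$ orthogonally so that $\zeta_2,\dots,\zeta_\mu$ vanish at the new point. Then hide $\chi\zeta_1$ and replace $\zeta_1$ by the new function $v^{\mathsf T}u$. Now $\zeta$ vanishes at all query points so far. The vector $w$ has undergone an orthogonal transformation followed by multiplication of one component by $\kappa\eta$. Thus $\Delta$ is multiplied by $\kappa\eta$, and
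$$\psi(s)=\|w(s)\|/\Delta$$
is multiplied, at each $s$, by a factor between $1$ and $1/(\kappa\eta)$.

After each renewal we shift the zero so as to maintain a radius $0<r\lesssim e^2$ with
$$r^{\mu-1}\psi(s)\asymp1\quad(|s-s^*|\le r),\qquad(|s-s^*|+r)^{\mu-1}\psi(s)\gtrsim e\quad(|s|\le1).\tag{17}$$
Initially $r=\eta^2$ will do. After a renewal, define $\sigma>0$ by
$$\sigma^{\mu-1}\max_{|s-s^*|\le\sigma}\psi(s)=1.$$
Then (16) holds. The first part of (17) and the bounds on the change of $\psi$ give $\sigma\lesssim r$ and $\sigma^{\mu-1}\gtrsim er^{\mu-1}$. The second part of (17) therefore holds with $\sigma$ in place of $r$. Indeed, for $|s-s^*|\le r$ this follows from the old first part, and for $|s-s^*|>r$ from the old second part.

Choose the component $w_i$ with the largest maximum modulus on $|s-s^*|\le\sigma$. Divide $[s^*-\kappa\sigma,s^*+\kappa\sigma]$ into $\mu+1$ equal intervals. The interior of one of them contains neither the $s$-coordinate of the new query nor the real part of any complex zero of $w_i$. Shift $s^*$ to its midpoint, and let the new $r$ be a quarter of its length.

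On the new interval $|s-s^*|\le r$, every zero of $w_i$ is at distance at least $r\asymp\sigma$. Factorizing $w_i$ shows that $|w_i|$ is comparable there to its maximum on the old interval of radius $\sigma$. This restores the first part of (17). The second part survives because the shift is at most $\sigma\asymp r$.

Write $y_2=(u_2,s_2)$ and $\rho=\|H(y_2)\|$. At the end of this phase,
$$\Delta\asymp e^{a+2\mu+1},\qquad|s_2-s^*|\ge r,\qquad\theta(y_2)=0.$$
Since $G-u$ has Lipschitz constant $O(\kappa)$, we have $\|u_2-h(s_2)\|\lesssim\rho$. Consequently $\|w(s_2)\|\lesssim\rho$ and $|s_2-s^*|^\mu\lesssim|\bar f(s_2)|\lesssim\rho$. By (17),
$$e\Delta\lesssim|s_2-s^*|^{\mu-1}\|w(s_2)\|\lesssim\rho^{(2\mu-1)/\mu}.$$
That is,
$$\rho\gtrsim e^{\mu(a+2\mu+2)/(2\mu-1)}.\tag{18}$$

*Phase 2: the remaining $b$ queries, where $a+b\le q$.* Let $H_2$ be the present map and $\nu=H_2(y_2)/\rho$. Replace $\chi$ by
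$$\chi\cdot\nu^{\mathsf T}\big(H_2(y_2)-H_2\big),$$
keeping $\zeta$. The $u$-part of $\nu$ lies in $\mathcal Y$, so this function has the permitted dependence on $u$. It vanishes at $y_1$ and $y_2$, so $\theta=\chi\zeta$ is invisible. Its restriction is congruent to the constant $\eta\rho$ modulo $(s-s^*)^\mu$.

Let $w$ now be the Taylor polynomial of $\bar\theta$ at $s^*$ of degree less than $\mu$. The change of $\chi$ multiplies $\Delta$ by $\rho^\mu$. At each remaining query perform a renewal without shifting; this multiplies $\Delta$ by $\kappa\eta\rho$. In the end $\Delta\asymp e^{a+b+2\mu+1}\rho^{b+\mu}$.

The radius $\sigma=\Delta^{1/\mu}\lesssim e^2$ satisfies (16). By (18), $\sigma\gtrsim e^\gamma$, where
$$\gamma=\frac{a+b+2\mu+1}{\mu}+\frac{(b+\mu)(a+2\mu+2)}{2\mu-1}\le\frac{8(q+2\mu+1)+(q+3\mu+2)^2}{8\mu-4}\le\bar p.$$

After the output is announced, shift once more. Choose the new $s^*$ at distance at least $\kappa\sigma/2$ from the $s$-coordinate of the output, and different from the $s$-coordinates of all queries. Put $x^*=(h(s^*),s^*)$. Every hidden function has restriction $\lesssim e$ and every shift is $\lesssim e^2$, so $\|x^*\|\lesssim e$. The component of $x^*$ along the first vector $v$ is $\kappa e\ne0$. ∎

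*Proof of Theorem 3* First let $k=1$. We construct smooth maps $F_i$ on $\mathbb R^m$, zeros $t_i$ of type $(1,\mu)$, and finite sets $\Sigma_i$ not containing $t_i$. Start from $F_0$, $t_0=0$ and $\Sigma_0=\emptyset$. We shall ensure that
$$\|F_{i+1}-F_i\|_{C^{i+\mu+1}}\le c_02^{-i}\tag{19}$$
for a small constant $c_0$.

Write $F_i=(G_i,f_i)$, and let $s_i$ be the last coordinate of $t_i$. Near $t_i$, the map $\varphi=(G_i,s-s_i)$ is a diffeomorphism. Taylor's formula in these coordinates gives $F_i=\mathcal M\cdot(F_0\circ\varphi)$ with a smooth invertible matrix function $\mathcal M$. Choose a small neighbourhood $\mathcal U$ of $t_i$, disjoint from $\Sigma_i$, with $\varphi(\mathcal U)\subset Z$. Let $\omega$ be a smooth cutoff supported in $\mathcal U$ and equal to $1$ near $t_i$. For a map $H$ on $Z$ put
$$\widehat H=F_i+\omega\,\mathcal M\cdot\big((H-F_0)\circ\varphi\big).$$

A value of $\widehat H$ requires at most one value of $H$, and a Jacobian requires at most one pair (value, Jacobian). Lemma 5 therefore applies to the procedure $H\mapsto\varphi(\Phi(\widehat H,t_i))$, with output $0$ if $\Phi(\widehat H,t_i)\notin\mathcal U$. Choose $\kappa$ so small that $F_{i+1}=\widehat H$ satisfies (19).

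For small $e$, the point $t_{i+1}=\varphi^{-1}(x^*)$ lies where $\omega=1$, and is a zero of $F_{i+1}$ of type $(1,\mu)$. Form $\Sigma_{i+1}$ by adding the query points of this run to $\Sigma_i$; it does not contain $t_{i+1}$. Put $d_i=\|t_{i+1}-t_i\|>0$. Since $d_i\lesssim e$ and the output error is $\gtrsim e^{\bar p}$, we can take $e$ so small that
$$\|\Phi(F_{i+1},t_i)-t_{i+1}\|\ge2d_i^{\bar p+1/(i+1)},\qquad d_i\le\tfrac14d_{i-1}^{\bar p+1},$$
where $d_{-1}=1$.

By (19), the $F_i$ converge with all derivatives to a smooth map $F$. Also $t_i\to t^*$, with $\|t^*-t_{i+1}\|\le d_i^{\bar p+1}/2$. Consider the reduced functions with respect to the last variable and the last equation. They converge locally in $C^\mu$, vanish to order $\mu$ at $s_i$, and have $\mu$th derivatives close to $\mu!$. Hence $t^*$ has type $(1,\mu)$.

The maps $F$ and $F_{i+1}$ have the same values and Jacobians on $\Sigma_{i+1}$, so $\Phi(F,t_i)=\Phi(F_{i+1},t_i)$. Therefore
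$$\tfrac12d_i\le\|t_i-t^*\|\le\tfrac32d_i,\qquad\|\Phi(F,t_i)-t^*\|\ge d_i^{\bar p+1/(i+1)}.$$
This proves the theorem for $k=1$.

For $k>1$, append $k-1$ variables whose equations are their $\mu$th powers, and start these variables at zero. Then $\Phi$ induces a $(q,2)$-method in dimension $m-k+1$, to which the case $k=1$ applies. The resulting zero is isolated. It has type $(k,\mu)$, with $P(\xi)=(c\xi_1^\mu,\xi_2^\mu,\dots,\xi_k^\mu)$ and $c\ne0$. ∎

## 6 Examples

**Example 1** Apply the Sharma–Kumar scheme to $F(t)=t^2$. Its first two steps give $2t/3$ and $3t/8$. Each further step replaces $ct$ by $(c-\frac34c^2)t$. Hence $t^+=c_qt$ with $0<c_q\le3/8$, and convergence is linear for every $q$.

For any double zero of corank one, in any dimension, Theorem 1 has $Q=q$. It gives order at least $\lfloor q^2/12\rfloor$ for $q\ge5$. For $q\ge25$ this exceeds the order $2q+1$ proved for the earlier scheme at simple zeros.

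**Example 2** The table lists guaranteed orders obtained from (12) and the Remark. They are values of the formulas, not experimental measurements.

| Zero and method | $q=10$ | $q=25$ | $q=50$ | $q=100$ |
|---|---|---|---|---|
| Simple, Sharma–Kumar | 21 | 51 | 101 | 201 |
| Simple, Remark | 36 | 182 | 676 | 2601 |
| Type $(1,2)$, Theorem 1 | 8 | 52 | 208 | 833 |
| Type $(2,2)$, Theorem 1 | 4 | 40 | 184 | 784 |
| Type $(1,3)$, Theorem 1 | 2 | 24 | 110 | 470 |

## 7 Conclusions

For fixed $k$ and $\mu$ and for $m\ge2q+k+4$, the best order of a $(q,2)$-method at zeros of type $(k,\mu)$ is
$$\frac{q^2}{8\mu-4}+O(q),$$
and one factorization suffices to reach it. Quadratic growth persists at every zero satisfying (13). Thus the resources of the Sharma–Kumar scheme require neither a nonsingular Jacobian nor a restriction to orders linear in $q$.

The methods take $(k,\mu)$, or the bounds $(k,\alpha)$, as input. Their difference steps are very small, so an implementation would need high precision, and we make no claim about floating-point stability. The exact term of order $q$ and the best constant under (13) are not determined here.
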